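# A Sharp Threshold for Exchanging Min and Max in Gaussian Polynomial Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Without convexity, the value of a min-max problem can depend on which player moves first. This study determines when it does for two-species mixed $p$-spin payoffs: centered Gaussian polynomials of fixed degree that couple two vectors of proportionally large dimensions. On spheres, the gap between min-max and max-min tends to zero if and only if two explicit inequalities hold. They involve only the dimensions and two orders of derivatives of the covariance at one point. When both are strict, the game has an exact and unique global saddle point with high probability. Assuming that the inner maximization is replica symmetric, we also find the exact region in which the replica symmetric min-max value is correct. The de Almeida–Thouless condition is necessary there, but not sufficient. Outside this region, under a stability condition and a tangent condition, we obtain an explicit value in which the second player breaks replica symmetry. If either player has binary variables, the gap never vanishes.

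## 1 Introduction

Min-max problems describe zero-sum games, adversarial training and generative adversarial networks. For a convex-concave payoff on compact convex sets, min and max can be exchanged (Sion, 1958). In general one only has $\max\min\le\min\max$, with equality exactly when a saddle point exists.

Ichikawa and Hukushima (2024) proposed a statistical mechanics of random min-max problems. They stressed that the order of the two operations must be respected, built a two-temperature replica formalism that does so, and evaluated it under a replica symmetric (RS) ansatz. Their work raises two basic questions. For which random problems does the order actually matter? When is an RS answer correct?

This study addresses both questions for a standard model of a random nonconvex landscape. The payoff $V$ is a centered Gaussian polynomial in unit vectors $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$, with covariance $\xi(x\cdot x',y\cdot y')/N$, where $d_x/N\to\kappa_x$ and $d_y/N\to\kappa_y$. We assume that some term of $V$ involves both players. On spheres, the answer is governed by

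$$
\begin{aligned}
\Lambda_x&=\sqrt{\kappa_x/\xi_a}\,\big(\sqrt{\xi_a}-\sqrt{\xi_{aa}}\big)_+^2-\sqrt{\kappa_y/\xi_b}\;\xi_{ab},\\
\Lambda_y&=\sqrt{\kappa_y/\xi_b}\,\big(\sqrt{\xi_b}-\sqrt{\xi_{bb}}\big)_+^2-\sqrt{\kappa_x/\xi_a}\;\xi_{ab},
\end{aligned}\tag{1}
$$

where subscripts denote partial derivatives of $\xi(a,b)$ at $(1,1)$.

The contributions are the following.

- On spheres, min and max can be exchanged asymptotically if and only if $\Lambda_x\ge0$ and $\Lambda_y\ge0$. If both are positive, an exact and unique saddle point exists with high probability (Theorem 4.4).
- When the inner maximization is RS, that is, $\xi_{bb}\le\xi_b$, we give a necessary and sufficient condition for the RS min-max value to be correct (Theorem 4.5).
- We compute the min-max value in a phase with broken replica symmetry, under a stability condition and a tangent condition (Theorem 4.6).
- If one or both spheres are replaced by hypercubes, the order matters for every choice of coefficients (Theorem 3.1).

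**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $e_k$ for the standard basis vectors. For $z=(x,y)$ and $z'=(x',y')$, we set $z\cdot z'=(x\cdot x',y\cdot y')$. A derivative of $\xi$ written without an argument is evaluated at $(1,1)$. The abbreviation w.h.p. means with probability tending to one. Positive constants $c,C$ do not depend on $N$.

## 2 Gaussian Formalism for Min-Max Problems

Let $c_{pq}\ge0$ be finitely many coefficients with $c_{00}=0$, and let $J_{pq}$ be independent standard Gaussian tensors. Define

$$
V(x,y)=\frac1{\sqrt N}\sum_{p,q\ge0}\sqrt{c_{pq}}\,\langle J_{pq},x^{\otimes p}\otimes y^{\otimes q}\rangle,\qquad
\xi(a,b)=\sum_{p,q}c_{pq}a^pb^q,\qquad \eta(u)=\xi(1,u).
$$

Throughout, $\xi_{ab}>0$ and $\kappa_x,\kappa_y\in(0,\infty)$. Each feasible set $\mathcal X,\mathcal Y$ is the unit sphere or the hypercube $\{\pm d^{-1/2}\}^d$ of the corresponding dimension. The two values are

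$$
\Omega^+=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}V(x,y),\qquad
\Omega^-=\max_{y\in\mathcal Y}\min_{x\in\mathcal X}V(x,y).
$$

Replacing $V$ by $-V$ and exchanging the players turns a statement about $\Omega^+$ into one about $\Omega^-$. We call this the mirror statement.

Besides the classical Gaussian comparison inequalities, we use three known facts. A function on a closed interval is called *admissible* if it is continuous, positive, nonincreasing and concave.

**(F1)** By the usual net bound for Gaussian tensors, $V$ and its first three derivatives are w.h.p. bounded in operator norm by a constant on the product of the unit balls. These suprema have bounded second moments. Changing the coefficients changes $V$ uniformly by $O(\sum|\sqrt{c_{pq}}-\sqrt{c'_{pq}}|)$. Maxima and min-max values over deterministic sets have sub-Gaussian fluctuations of order $N^{-1/2}$. Thus limits of $\mathbb E\Omega^\pm$ also hold in probability.

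**(F2)** (Chen and Sen, 2017, Theorems 1 and 2.) Let $\zeta$ be a polynomial with nonnegative coefficients. Let $H$ be centered Gaussian with covariance $\zeta(w\cdot w')/N$ on the sphere $|w|^2=R$ in dimension $d\sim\kappa N$. Then

$$
\mathbb E\max H\to\frac{\sqrt\kappa}2\inf_{\psi\text{ admissible}}\Big[\zeta'(0)\psi(0)+\int_0^R\Big(\zeta''\psi+\frac1\psi\Big)\Big].
$$

The infimum is attained if $\zeta$ is not constant.

**(F3)** (Huang and Sellke, 2023a, Corollary 1.7 and Lemma 2.11.) Take $R=1$ in (F2). If $\zeta'(0)=0$, then for all $n$ and $\varepsilon>0$ there are w.h.p. $n$ points whose values are within $\varepsilon$ of the maximum and whose pairwise overlaps are within $\varepsilon$ of $0$. If $\zeta''(1)>\zeta'(1)$, the same holds with $0$ replaced by some $q_0\in[0,1)$ depending only on $\zeta$.

All lower bounds on $\Omega^+$ come from Gordon's inequality. Randomizing does not help the second player in the true game, but it does help in the comparison game. We therefore apply the inequality to probability measures $\nu$ on $\mathcal Y$. Put

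$$
v_q=\int y^{\otimes q}\,d\nu,\qquad t_q=|v_q|,\qquad \Delta(\nu)=1-t_2^2=\iint\big(1-(y\cdot y')^2\big)\,d\nu\,d\nu,
$$

with $v_0=t_0=1$. Let $H_y$ and $G_{pq}$ be independent centered Gaussian fields with covariances $\eta(y\cdot y')/N$ and $(x\cdot x')^p/N$. Define

$$
H_y(\nu)=\int H_y\,d\nu,\qquad H_x^t=\sum_{p,q}\sqrt{c_{pq}}\,t_qG_{pq},\qquad E_N(t)=\mathbb E\max_{\mathcal X}H_x^t .
$$

Write $H_x$ for $H_x^t$ with all $t_q=1$, and let $\Omega^0_N=\mathbb E\max H_y-\mathbb E\max H_x$.

**Lemma 2.1.** *Let $Z\sim\mathcal N(0,\xi(1,1)/N)$ be independent of $V$. Then $\Omega^++Z$ stochastically dominates $\max H_y+\min H_x$. Moreover, there is $c_1>0$ such that, for every $\nu$ that is a measurable function of $H_y$,*

$$
\mathbb E\Omega^+\ge\mathbb E\big[H_y(\nu)-E_N(t(\nu))\big]-o(1),\tag{2}
$$

$$
\mathbb E\Omega^+\ge\mathbb E\big[H_y(\nu)+c_1\Delta(\nu)\big]-\mathbb E\max H_x-o(1).\tag{3}
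$$

The proof is given in Appendix A. Taking for $\nu$ the point mass at a maximizer of $H_y$, and using the mirror statement, gives

$$
\mathbb E\Omega^--o(1)\le\Omega_N^0\le\mathbb E\Omega^++o(1).\tag{4}
$$

## 3 Binary Min-Max Games

Ichikawa and Hukushima test their formalism on a quadratic game with binary variables and uniform couplings. With Gaussian couplings and $\pm$ variables, the order of play always affects the leading-order value, however weak the interaction and however strong the linear terms.

**Theorem 3.1.** *If at least one of $\mathcal X,\mathcal Y$ is a hypercube, then $\liminf\mathbb E[\Omega^+-\Omega^-]>0$.*

The reason is that a binary player can spread its strategy by an amount $\Delta$ at a cost much smaller than $\Delta$, while (3) rewards spreading linearly. Appendix B gives the proof. On a sphere the cost can also be linear, and the competition between the two slopes produces a threshold.

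## 4 Spherical Min-Max Games

### 4.1 Settings

From now on, both feasible sets are spheres.

**Replica symmetric value.** A one-player model in (F2) with $R=1$ is RS when $\zeta''(1)\le\zeta'(1)$. Its maximum then tends to $\sqrt{\kappa\zeta'(1)}$. The corresponding value for two opposed players is

$$
\Omega_{\rm RS}=\sqrt{\kappa_y\xi_b}-\sqrt{\kappa_x\xi_a}.
$$

**Stability.** For $r\in(0,1]$, put $P=\xi_a(1,r)$, $Q=\eta'(r)/r$ and $\phi=Q^{-1/2}$. The condition of de Almeida–Thouless type is

$$
\mathrm{AT}(r):\qquad \operatorname{diag}(P,Q)-\nabla^2\xi(1,r)\succeq0 .
$$

**Value function.** Let $j_u(s)=\eta''(u)s+1/s$ and $I_\psi(r)=\frac12\int_r^1j_u(\psi(u))\,du$. The function $j_u$ decreases up to $s=\eta''(u)^{-1/2}$ and increases afterwards. Let $T(r)$ be the infimum of $I_\psi(r)$ over admissible $\psi$ on $[r,1]$. This is the zero-temperature form of the TAP correction of Subag (2018). Define

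$$
\mathcal G(r)=\sqrt{\kappa_y}\,\Big(\sqrt{r\eta'(r)}+T(r)\Big)-\sqrt{\kappa_x\,\xi_a(1,r)} .
$$

**Lemma 4.1.** *Suppose that $\eta''\not\equiv0$. For $0<r<1$, the minimizer $\psi_r$ of $I_\psi(r)$ is unique, and $\chi_r=\psi_r(r)$ lies in $[\eta''(1)^{-1/2},\eta''(r)^{-1/2}]$. With $\psi_1=\chi_1=\eta''(1)^{-1/2}$, we have for all $r\in(0,1]$*

$$
2\mathcal G'(r)=\sqrt{\kappa_y}\,\big(j_r(\phi)-j_r(\chi_r)\big)-\sqrt{\kappa_x/P}\;\xi_{ab}(1,r).\tag{5}
$$

The proof is in Appendix C. If $\eta''\equiv0$, then $T=0$, and (5) holds with $j_r(\chi_r)=0$. Note that $\mathcal G(1)=\Omega_{\rm RS}$, and that $2\mathcal G'(1)=\Lambda_y$ when $\xi_{bb}\le\xi_b$.

### 4.2 Cavity Calculation

We construct a move for the first player and bound the payoff of every reply. Fix $r$. For the construction, assume that $c_{10},c_{01}>0$ and that the matrix in $\mathrm{AT}(r)$ is positive definite.

**Reference path.** Starting from $a_0=b_0=0$, set

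$$
a_{k+1}=\xi_a(a_k,b_k)/P,\qquad b_{k+1}=\xi_b(a_k,b_k)/Q.\tag{6}
$$

Both sequences increase strictly and stay below the fixed point $(1,r)$. The Jacobian $M$ of (6) at $(1,r)$ has spectral radius less than one. Since derivatives of $\xi$ are monotone, the vector $\delta_k=(1-a_k,r-b_k)$ satisfies $\delta_{k+1}\le M\delta_k$. Hence $(a_k,b_k)\to(1,r)$.

Put $\alpha_k=\sqrt{a_k-a_{k-1}}$ and $\beta_k=\sqrt{b_k-b_{k-1}}$. In $\ell^2\times\ell^2$, define

$$
z^k=(x^k,y^k)=\Big(\sum_{l\le k}\alpha_le_l,\ \sum_{l\le k}\beta_le_l\Big),\qquad 0\le k\le\infty .
$$

For $k\ge1$, omitting all terms that contain $z^{-1}$, let

$$
A_k(z)=\frac{\xi_a(z\cdot z^{k-1})-\xi_a(z\cdot z^{k-2})}{\alpha_k\sqrt P},\qquad
B_k(z)=\frac{\xi_b(z\cdot z^{k-1})-\xi_b(z\cdot z^{k-2})}{\beta_k\sqrt Q}.
$$

Write the positive semidefinite kernel $\xi_b(z\cdot z')$ as $\langle\Psi(z),\Psi(z')\rangle$. By (6), the vectors $(\Psi(z^{k-1})-\Psi(z^{k-2}))/(\beta_k\sqrt Q)$ are orthonormal. For $|x|\le1$, Bessel's inequality and telescoping give

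$$
|B(z)|^2\le\eta'(|y|^2),\qquad B(z)\cdot y^k=\phi\,\xi_b(z\cdot z^{k-1})\quad(1\le k\le\infty).\tag{7}
$$

**Normal form.** Fix $K$. For $k\le K$, define vectors $g_k,h_k$ supported on the coordinates $i\ge k$ by

$$
g_{k,i}=\sqrt N\,\frac{\partial_{x_i}V(z^{k-1})-\partial_{x_i}V(z^{k-2})}{\alpha_k\sqrt P},\qquad
h_{k,i}=\sqrt N\,\frac{\partial_{y_i}V(z^{k-1})-\partial_{y_i}V(z^{k-2})}{\beta_k\sqrt Q}.
$$

These entries are independent standard Gaussians. Indeed,

$$
\begin{aligned}
N\,\mathbb E\,\partial_{x_i}V(z)\,\partial_{x_j}V(z')&=\xi_a(z\cdot z')\delta_{ij}+\xi_{aa}(z\cdot z')\,x'_ix_j,\\
N\,\mathbb E\,\partial_{x_i}V(z)\,\partial_{y_j}V(z')&=\xi_{ab}(z\cdot z')\,x'_iy_j .
\end{aligned}
$$

For $z=z^k$ and $z'=z^l$ with $k<i$ and $l<j$, the products $x_i'x_j$ and $x_i'y_j$ vanish. What remains is a process with independent increments for each coordinate, with variances given by (6).

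Gaussian regression now yields

$$
V(z)=V^\perp(z)+N^{-1/2}\sum_{k\le K}\big[A_k(z)\,g_k\cdot x+B_k(z)\,h_k\cdot y\big],\tag{8}
$$

where $V^\perp$ is independent of $(g_k,h_k)_{k\le K}$.

**Lemma 4.2.** *There are random pairs $O_k$ of orthogonal maps, each fixing $e_1,\dots,e_{k-1}$, such that $V^{(K)}=V\circ O_1\circ\dots\circ O_K$ has the law of*

$$
V^\perp(z)+N^{-1/2}\sum_{k\le K}\big[-|g_k|A_k(z)\,x_k+|h_k|B_k(z)\,y_k\big].\tag{9}
$$

*Proof.* Let $O$ be a deterministic pair fixing $e_1,\dots,e_{k-1}$. It fixes $z^0,\dots,z^{k-1}$. So $V\mapsto V\circ O$ preserves the law of $V$ and sends $(g_l,h_l)$ to $O^\top(g_l,h_l)$ for $l\le k$. It therefore maps the Gaussian conditional law given $(g_l,h_l)_{l\le k}=w$ to the one given $O^\top w$.

Choose $O_k$, as a function of the pair $(g_k,h_k)$ of $V^{(k-1)}$, so that this pair is sent to $(-|g_k|e_k,|h_k|e_k)$. The earlier pairs are already multiples of $e_l$ with $l<k$, and do not move. Induction on $k$ proves the claim. ∎

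Deleting $x$ gives the same normal form for $H_y$ whenever $r\eta''(r)<\eta'(r)$, a condition that forces $\eta'(0)>0$. If $\eta''\equiv0$, this one-player version stops at $K=1$, with $b_1=r$.

**Bound on all replies.** The next proposition is the main estimate.

**Proposition 4.3.** *Assume $\mathrm{AT}(r)$. Let $\psi_0$ be admissible on $[r,1]$, and suppose that $\chi=\psi_0(r)$ satisfies $\chi\ge\phi$ and $\chi^2\eta''(r)\le1$. Put $\lambda=j_r(\phi)-j_r(\chi)$. For every $\varepsilon>0$, there are w.h.p. points $x^*,y^*$ with $|x^*|=1$ and $|y^*|^2=r$ such that, for all unit $y$ and $\rho=y\cdot y^*$,*

$$
V(x^*,y)\le\sqrt{\kappa_y}\,\Big[\frac r\phi+I_{\psi_0}(r)+\lambda(\rho-r)\Big]-\sqrt{\frac{\kappa_x}P}\;\xi_a(1,\rho)+\varepsilon.\tag{10}
$$

*For $r=1$, one pair $(x^*,y^*)$ satisfies both (10) and its mirror statement.*

*Proof.* Adding $\delta(a+b)$ to $\xi$ makes the linear coefficients positive, makes $\mathrm{AT}(r)$ strict, and decreases $\phi$. By (F1), its effect on (10) vanishes with $\delta$. So we may use the construction above. Take $L$ large and $L\le K<2L$. We write $o_L(1)$ for errors that tend to zero uniformly as $L\to\infty$.

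*Step 1: one slice.* Fix $s\in\operatorname{span}(e_1,\dots,e_K)$ with $S=|s|^2\le1$. Consider the slice of unit vectors $y=s+w$ with $w\perp e_1,\dots,e_K$. Put $B=B(x^K,s)$ and $\rho=s\cdot y^\infty$. Note that $B_k=0$ for $k\ge K+2$.

On the slice, at $x=x^K$, the sum in (9) is constant. By telescoping, it converges in probability to

$$
\sqrt{\kappa_y}\,B\cdot s-\sqrt{\kappa_x/P}\;\xi_a(1,\rho)+o_L(1).
$$

By (8), $N$ times the covariance of $V^\perp$ on the slice is

$$
\xi(a_K,S+w\cdot w')-\big(|B|^2-B_{K+1}^2\big)\,w\cdot w'+\text{const}.
$$

Apply (F2) and use $a_K\le1$. For any admissible $\psi\le\chi$, the maximum of $V^{(K)}(x^K,\cdot)$ on the slice is w.h.p. at most

$$
\sqrt{\kappa_y}\,\big(U+\tfrac\chi2B_{K+1}^2\big)-\sqrt{\kappa_x/P}\;\xi_a(1,\rho)+o_L(1),\tag{11}
$$

where $U=B\cdot s+\frac12\psi(S)\big(\eta'(S)-|B|^2\big)+I_\psi(S)$.

*Step 2: reduction to one overlap.* For $0\le k\le K$, let $\Pi_k$ project onto $\operatorname{span}(y^\infty,y^1,\dots,y^k)$. Put $S_k=|\Pi_ks|^2$ and $C_k=|\Pi_kB|^2$. Then $S_K=S$, and $S_0=\sigma^2$ with $\sigma=\rho/\sqrt r$.

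By the second part of (7), $\Pi_kB$ does not change when $s$ is replaced by $\Pi_{k-1}s$. The first part then gives $C_k\le\eta'(S_{k-1})$ for $k\ge1$. Set $C_{K+1}=\eta'(S)$, and let $\psi$ be admissible on $[S_0,1]$. Splitting $B\cdot s$ along the projections and using $2uv\le\psi u^2+v^2/\psi$, we get

$$
U\le\Pi_0B\cdot\Pi_0s+\frac12\sum_{k=1}^{K+1}\psi(S_{k-1})(C_k-C_{k-1})+\frac12\sum_{k=1}^K\frac{S_k-S_{k-1}}{\psi(S_{k-1})}+I_\psi(S).
$$

Since $\psi$ is nonincreasing, the first sum is nondecreasing in each $C_k$ with $k\ge1$. Replace each such $C_k$ by $\eta'(S_{k-1})$, and bound both sums by integrals.

By (7), the coordinate of $B$ along $y^\infty/\sqrt r$ is $\gamma+o_L(1)$, where $\gamma=\phi\eta'(\rho)/\sqrt r$. Therefore

$$
U\le\gamma\sigma+\tfrac12\psi(\sigma^2)\big(\eta'(\sigma^2)-\gamma^2\big)+I_\psi(\sigma^2)+o_L(1).\tag{12}
$$

Here $\gamma^2=\eta'(\rho)^2/\eta'(r)\le\eta'(\sigma^2)$, by the Cauchy–Schwarz inequality.

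*Step 3: choice of $\psi$.* Extend $\psi_0$ by the constant $\chi$ on $[0,r]$. Let $\theta(u)=\min\{\chi,\eta''(u)^{-1/2}\}$, which minimizes $j_u$ on $(0,\chi]$ and equals $\chi$ for $u\le r$. Take $\psi=\min\{\psi_0,\theta(\sigma^2)\}$.

For $u\ge\sigma^2$, this truncation acts only where $j_u$ is increasing. Hence

$$
I_\psi(\sigma^2)\le I_{\psi_0}(\sigma^2)\le I_{\psi_0}(r)-\tfrac12\int_r^{\sigma^2}j_u(\theta(u))\,du .
$$

So (12) gives $U\le I_{\psi_0}(r)+F(\rho)+o_L(1)$, where

$$
F(\rho)=\gamma\sigma+\tfrac12\theta(\sigma^2)\big(\eta'(\sigma^2)-\gamma^2\big)-\tfrac12\int_r^{\sigma^2}j_u(\theta(u))\,du,\qquad F(r)=r/\phi .
$$

*Step 4: $F$ lies below a line.* We claim that $F(\rho)\le r/\phi+\lambda(\rho-r)$ for $|\rho|\le\sqrt r$. The function $F$ is Lipschitz. With $\theta=\theta(\sigma^2)$, we have almost everywhere

$$
F'=D_1D_2+\frac\rho r\,\theta'(\sigma^2)\big(\eta'(\sigma^2)-\gamma^2\big),\qquad
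D_1=\frac{\phi\eta'(\rho)-\rho/\theta}r,\qquad D_2=1-\theta\phi\eta''(\rho).
$$

The second term of $F'$ vanishes for $|\rho|<r$. It is nonpositive for $\rho>r$ and nonnegative for $\rho<-r$.

Let $\ell=\phi\sqrt{\eta''(r)}\le1$ and $m=\max\{|\rho|,r\}$. The Cauchy–Schwarz inequality gives $\eta''(|\rho|)^2\le\eta''(r)\eta''(\sigma^2)$, and hence $\theta\phi\eta''(m)\le\ell$. Thus $D_2\ge1-\ell\ge0$, and $u\mapsto\phi\eta'(u)-u/\theta$ is nonincreasing on $[-m,m]$. Also,

$$
j_r(\phi)-j_r(\theta)=\Big(\frac1\phi-\frac1\theta\Big)\big(1-\theta\phi\eta''(r)\big)\le\lambda,\qquad 0\le\lambda\le\frac{(1-\ell)^2}\phi,
$$

with equality in the first inequality when $\theta=\chi$. There are three cases.

- If $\rho>r$, then $D_1\le1/\phi-1/\theta$ and $0\le D_2\le1-\theta\phi\eta''(r)$. So $F'\le\lambda$.
- If $|\rho|<r$, then $\theta=\chi$, $D_1\ge1/\phi-1/\chi\ge0$ and $D_2\ge1-\chi\phi\eta''(r)\ge0$. So $F'\ge\lambda$.
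- If $\rho<-r$, then $D_1\ge\phi\eta'(0)/r\ge(1-\ell^2)/\phi$, because $\eta'(0)\ge\eta'(r)-r\eta''(r)$. So $F'\ge(1-\ell)^2/\phi\ge\lambda$.

Integrating from $r$ proves the claim.

*Step 5: all slices.* Insert this bound on $U$ into (11). The result is continuous in $s$. By (F1) and a finite net, it holds w.h.p. for all $s$ and all $K\in[L,2L)$, up to an arbitrarily small error. It also holds for $V^{(2L)}$, because $O_{K+1},\dots,O_{2L}$ preserve $x^K$ and every slice.

For a unit vector $y$, let $s$ consist of its first $K$ coordinates. Then $B_{K+1}(x^K,s)=B_{K+1}(x^\infty,y)$. By (7), some $K\in[L,2L)$ therefore has $B_{K+1}^2\le\eta'(1)/L$.

Take $x^*=x^{2L}/|x^{2L}|$ and $y^*=\sqrt r\,y^{2L}/|y^{2L}|$. These are within $o_L(1)$ of $x^K$ and $y^K$, so (10) holds for $V^{(2L)}$ when $L$ is large. Undoing the rotations gives (10) for $V$. For $r=1$, the construction is its own mirror image, which proves the last assertion. ∎

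### 4.3 Results

**Exchange of min and max.** The main result covers every choice of coefficients with $\xi_{ab}>0$.

**Theorem 4.4.**

1. *If $\Lambda_x\ge0$ and $\Lambda_y\ge0$, then $\mathbb E\Omega^+$ and $\mathbb E\Omega^-$ both converge to $\Omega_{\rm RS}$.*
2. *If $\Lambda_x>0$ and $\Lambda_y>0$, then w.h.p. there is exactly one pair $(\bar x,\bar y)$ such that $V(\bar x,y)\le V(\bar x,\bar y)\le V(x,\bar y)$ for all unit $x,y$. In particular, $\Omega^+=\Omega^-$ w.h.p.*
3. *If $\Lambda_x<0$ or $\Lambda_y<0$, then $\liminf\mathbb E[\Omega^+-\Omega^-]>0$.*

**Validity of replica symmetry.** Each order of play has its own RS region.

**Theorem 4.5.** *Assume $\xi_{bb}\le\xi_b$. If $\Lambda_y\ge0$ and $\mathrm{AT}(1)$ holds, then $\mathbb E\Omega^+\to\Omega_{\rm RS}$. If either condition fails, then $\liminf\mathbb E\Omega^+>\Omega_{\rm RS}$.*

**Beyond replica symmetry.** In the next formula, the second player spreads over replies with mutual overlap $r$.

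**Theorem 4.6.** *Let $r\in(0,1]$.*

1. *If $r\eta''(r)\le\eta'(r)$, then $\liminf\mathbb E\Omega^+\ge\mathcal G(r)$.*
2. *Suppose that $\mathcal G'(r)=0$, or that $r=1$ and $\mathcal G'(1)\ge0$. Assume $\mathrm{AT}(r)$, and assume that $\xi_a(1,\cdot)$ lies above its tangent at $r$ on $[-\sqrt r,\sqrt r]$. Then $\mathbb E\Omega^+\to\mathcal G(r)$.*

The tangent condition is automatic at $r=1$, since $u^q\ge1+q(u-1)$ on $[-1,1]$. By convexity, it holds for all $r$ if every term coupling the players has degree one or even degree in $y$.

For example, the theorem solves an arbitrary spherical spin glass under a bilinear attack.

**Corollary 4.7.** *Let $\xi(a,b)=ha+c\,ab+\eta_0(b)$, where $h,c>0$ and $\eta_0$ is any polynomial with nonnegative coefficients and $\eta_0(0)=0$. If $\kappa_x\ge\kappa_y$, then*

$$
\mathbb E\Omega^+\to\max\{\mathcal G(r):0<r\le1,\ r\eta''(r)\le\eta'(r)\}.
$$

These results are proved in Appendices C–E.

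**Application to quadratic games.** Take $\kappa_x=\kappa_y$ and

$$
\xi(a,b)=h(a+b)+\tfrac w2(a^2+b^2)+c\,ab,\qquad w,c>0 .
$$

Then $\Omega_{\rm RS}=0$, and (1) shows that min and max can be exchanged asymptotically exactly when $h\ge2\sqrt{wc}$. In contrast, $\mathrm{AT}(1)$ holds strictly for every $h>0$. For $0<h<2\sqrt{wc}$, the RS solution thus passes the usual stability test, and yet $\limsup\mathbb E\Omega^-<0<\liminf\mathbb E\Omega^+$.

## 5 Related Work

The two-temperature formalism is due to Ichikawa and Hukushima (2024), and Ichikawa (2026) applies it to random matrix games. Cosson and Massoulié (2026) study the value of such games rigorously. Baskerville et al. (2022) use two interacting spin glasses as a model of a GAN and count critical points. For nonconvex models in which all variables optimize in the same direction, the free energy has recently been identified (Chen and Mourrat, 2026; Boursier et al., 2026).

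The bound (4) is a direct use of Gordon (1985). The convex Gaussian min-max theorem (Thrampoulidis et al., 2015) obtains the reverse bound from a minimax theorem, which is not available here. Improving Gordon's bound through exponential moments, as in Appendix D, is an idea of Stojnic (2013). Payoffs linear in $y$ correspond to random least-squares problems, studied by Fyodorov and Tublin (2022) and Montanari and Subag (2023).

The closest earlier work is Huang and Sellke (2023b). The strict form of $\mathrm{AT}(1)$ is their condition for topological trivialization. Under it and a nondegeneracy assumption, they show that a two-species model has exactly four critical points, one of which has value $\Omega_{\rm RS}$. Theorems 4.4 and 4.5 determine when this critical value solves the global game, and show that trivialization alone does not suffice.

The reference path in Section 4.2 follows the iterative constructions of Bolthausen (2014) and Huang and Sellke (2023c). Lemma 4.2 is a polynomial analogue of the tridiagonalization of Trotter (1984). The new estimate is the global bound on all replies in Proposition 4.3.

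## 6 Conclusion

For Gaussian polynomial games on spheres, the exchange of min and max is decided by the two numbers in (1). With a binary player, the exchange always fails. Replica calculations for min-max problems also need an additional check, since the RS value can be wrong while the de Almeida–Thouless condition holds strictly. We have not computed the min-max value outside the hypotheses of Theorem 4.6, and the results concern zero temperature only.

## Appendix A. Proof of Lemma 2.1

Let $Z_{pq}$ be independent standard Gaussians. Compare the two processes indexed by $(x,\nu)$,

$$
\int V(x,y)\,d\nu(y)+N^{-1/2}\sum_{p,q}\sqrt{c_{pq}}\,t_qZ_{pq}
\qquad\text{and}\qquad H_y(\nu)+H_x^{t(\nu)}(x).
$$

The covariance of the first minus that of the second is

$$
N^{-1}\sum_{p,q}c_{pq}\big(1-(x\cdot x')^p\big)\big(t_qt'_q-\langle v_q,v'_q\rangle\big).
$$

This is nonnegative and vanishes when $x=x'$. By Gordon's inequality, the min-max of the first process stochastically dominates that of the second, over any compact set of measures. Point masses give the first assertion.

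Now allow all measures. The maximum of $\int V\,d\nu$ is $\max_yV$, and the term containing $Z_{pq}$ is uniformly $O(N^{-1/2})$ in expectation. Insert the given $\nu$ in the second process. Since $\nu$ is independent of the $G_{pq}$, we obtain (2).

For (3), let $e(\tau)=E_N(1,\tau,\dots,\tau)$. We first show that $e(1)-e(0)\ge c$ for large $N$.

Put $A=\sum_p\sqrt{c_{p0}}\,G_{p0}$, and let $x^0$ maximize $A$. Whether it is a cube or a sphere, $\mathcal X$ contains a hypercube with vertex $x^0$. Let $\mathcal S$ be its Hamming sphere of radius $k=\lfloor\varepsilon d_x\rfloor$ around $x^0$. Choose $p,q\ge1$ with $c_{pq}>0$, and let $x^1$ maximize $G_{pq}$ on $\mathcal S$.

Given $A$, the point $x^1$ is uniform on $\mathcal S$. So $\mathbb E[x^1-x^0\mid A]=-(2k/d_x)x^0$ and $|x^1-x^0|^2\le4\varepsilon$. Taylor's formula and (F1) give $\mathbb EA(x^1)\ge e(0)-C\varepsilon$.

For small $\varepsilon$, greedy packing gives $\exp(cN\varepsilon\log(1/\varepsilon))$ points of $\mathcal S$ at mutual Hamming distance at least $k$. Sudakov's minoration then gives $\mathbb EG_{pq}(x^1)\ge c\varepsilon\sqrt{\log(1/\varepsilon)}$. The other terms of $H_x$ have mean zero at $x^1$. A small fixed $\varepsilon$ thus yields $e(1)-e(0)\ge c$.

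The function $E_N$ is convex and even in each coordinate, hence nondecreasing in each $t_q\ge0$. For $q\ge1$ and $|u|\le1$, we have $1-u^q\ge(1-u^2)/2$, so $t_q\le1-\Delta/4$. Consequently

$$
E_N(t)\le e(1-\Delta/4)\le e(1)-c\Delta/4,
$$

and (3) follows from (2). ∎

## Appendix B. Proof of Theorem 3.1

By mirror symmetry, assume that $\mathcal Y$ is a hypercube. Let $\tilde H$ be an independent copy of $H_y$, and fix $\delta\in(0,1/2)$. Let $y'$ be a uniformly chosen maximizer of $\sqrt{1-\delta}\,H_y+\sqrt\delta\,\tilde H$. Let $\nu$ be the law of $y'$ given $H_y$, and put $\bar\Delta=\mathbb E\Delta(\nu)$.

By sign symmetry, $|\mathbb E\,y'^{\otimes2}|^2=1/d_y$. Conditioning on $H_y$ multiplies the Hermite components of degree $k$ by $(1-\delta)^{k/2}$. Hence $\mathbb E|v_2|^2\le1/d_y+1-\delta$, and $\bar\Delta\ge\delta/2$ for large $N$.

Sample $y''$ from $\nu$, independently of $(\tilde H,y')$ given $H_y$. A Hamming sphere of radius $\omega d_y$ around $\pm y''$ has at most $(e/\omega)^{\omega d_y}$ points. The increments of $\tilde H$ from its center have variance at most $C\omega/N$. So the expected maximum of $\tilde H$ on it is at most $C\omega\sqrt{\log(e/\omega)}$. By concentration, this bound holds for all radii and both signs at once, with expected error $O(\sqrt{\log N/N})$.

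Apply it with $\omega=(1-|y'\cdot y''|)/2\le1-(y'\cdot y'')^2$. The function $\omega\sqrt{\log(e/\omega)}$ is increasing and concave on $[0,1]$, so

$$
\mathbb E\tilde H(y')\le C\bar\Delta\sqrt{\log(2e/\delta)}+o(1).
$$

Since $0\le\mathbb E\max H_y=\sqrt{1-\delta}\,\mathbb EH_y(\nu)+\sqrt\delta\,\mathbb E\tilde H(y')$, it follows that

$$
\mathbb EH_y(\nu)\ge\mathbb E\max H_y-C\bar\Delta\sqrt{\delta\log(2e/\delta)}-o(1).
$$

For small fixed $\delta$, (3) gives $\mathbb E\Omega^+\ge\Omega_N^0+c_1\delta/4-o(1)$. Together with (4), this proves the theorem. ∎

## Appendix C. Proofs of Lemma 4.1, Theorem 4.6 and Corollary 4.7

**Lemma 4.1.** A minimizer exists by (F2). Allowing $\psi$ to vanish at $1$ does not change the infimum, as one sees by adding a small constant. By strict convexity, the minimizer is unique even in this larger class. If $\chi_r>\eta''(r)^{-1/2}$, truncation at that level lowers $I_\psi(r)$. If $\chi_r<\eta''(1)^{-1/2}$, the constant $\eta''(1)^{-1/2}$ does better. This proves the bounds on $\chi_r$.

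Extend each $\psi_r$ by a constant to $[0,1]$. Using each minimizer as a trial function for the other problem gives

$$
\tfrac12\int_{r'}^rj_u(\psi_{r'})\,du\le T(r')-T(r)\le\tfrac12\int_{r'}^rj_u(\psi_r)\,du .
$$

As $r'\to r<1$, the functions $\psi_{r'}$ are bounded and concave, so they have locally uniform subsequential limits on $(0,1)$. By Fatou's lemma and the upper bound above, each limit is a minimizer at $r$, and thus equals $\psi_r$. Therefore $T'(r)=-\frac12j_r(\chi_r)$. At $r=1$, the same formula follows from

$$
\int_r^1\sqrt{\eta''}\le T(r)\le(1-r)\sqrt{\eta''(1)} .
$$

Finally, $\sqrt{r\eta'(r)}$ has derivative $\frac12j_r(\phi)$. This proves (5). ∎

**Theorem 4.6, part 1.** After adding a small multiple of $b$ to $\xi$ and using (F1), we may assume $r\eta''(r)<\eta'(r)$. Put $H_y$ in its one-player normal form and consider the slice $s=y^K$.

There $B_k=\sqrt Q\,\beta_k$ for $k\le K$, so the explicit term in (9) tends to $\sqrt{\kappa_yQ}\,b_K$. Up to a constant, the remaining field on $|w|^2=1-b_K$ has covariance function

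$$
\eta(b_K+u)-\eta(b_K)-\eta'(b_{K-1})\,u .
$$

As $K\to\infty$, this tends to $\eta(r+u)-\eta(r)-\eta'(r)u$, which has no linear term.

By (F1)–(F3), for all $n$ and $\varepsilon$ there are w.h.p. $n$ unit vectors with pairwise overlaps within $\varepsilon$ of $r$ and with

$$
H_y\ge\sqrt{\kappa_y}\,\big(\sqrt{r\eta'(r)}+T(r)\big)-\varepsilon .
$$

Let $\nu$ be uniform on them, and arbitrary on the exceptional event. Off that event, $t_q^2=r^q+O(\varepsilon+1/n)$. Sudakov–Fernique comparison with a linear field gives

$$
E_N(t)^2\le\frac{d_x}N\sum_{p,q}p\,c_{pq}t_q^2 .
$$

Now (2) proves the claim. This argument does not use $\xi_{ab}>0$. ∎

**Theorem 4.6, part 2.** Since $\xi_{ab}(1,r)>0$, the condition $\mathrm{AT}(r)$ gives $Q>\eta''(r)$. So part 1 applies, and $\phi<\eta''(r)^{-1/2}$. By (5), $\mathcal G'(r)\ge0$ gives $j_r(\phi)>j_r(\chi_r)$, and hence $\phi<\chi_r$.

Apply Proposition 4.3 with $\psi_0=\psi_r$. If $\eta''\equiv0$, use a sufficiently large constant instead. The tangent condition and (5) turn (10) into

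$$
V(x^*,y)\le\mathcal G(r)+2\mathcal G'(r)\,(y\cdot y^*-r)+\varepsilon\qquad\text{for all unit }y.
$$

The middle term is nonpositive under either hypothesis on $\mathcal G'$. Thus $\Omega^+\le\mathcal G(r)+\varepsilon$ w.h.p. ∎

**Corollary 4.7.** The function $\eta'(r)-r\eta''(r)$ is nonincreasing and positive at $0$. So the maximum is over an interval $(0,r_1]$. By Lemma 4.1, $j_r(\chi_r)$ is bounded, and hence $\mathcal G'(r)\to\infty$ as $r\to0$. If $r_1<1$, then at $r=r_1$ the point $\phi$ minimizes $j_r$, so $\mathcal G'(r_1)<0$. A maximizer $r$ therefore exists, and either $\mathcal G'(r)=0$, or $r=1$ and $\mathcal G'(1)\ge0$.

By (5) and $\kappa_x\ge\kappa_y$,

$$
\frac c{\sqrt P}\le j_r(\phi)-2\sqrt{\eta''(r)}\le\frac{Q-\eta''(r)}{\sqrt Q}.
$$

Since $P\ge cr$ and $Q\ge c/r$, we get $P(Q-\eta''(r))\ge c\sqrt{PQ}\ge c^2$. This is $\mathrm{AT}(r)$. The function $\xi_a(1,\cdot)$ is affine, so Theorem 4.6 applies. ∎

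## Appendix D. Proof of Theorem 4.5

The assumption $\xi_{bb}\le\xi_b$ gives $r\eta''(r)\le\eta'(r)$ for all $r\le1$, and $2\mathcal G'(1)=\Lambda_y$. If $\Lambda_y\ge0$ and $\mathrm{AT}(1)$ holds, apply part 2 of Theorem 4.6 at $r=1$. If $\Lambda_y<0$, apply part 1 at an $r<1$ with $\mathcal G(r)>\mathcal G(1)$.

It remains to treat the case in which $\Lambda_y\ge0$ and $\mathrm{AT}(1)$ fails. Here $\xi_{bb}<\xi_b$. Define

$$
D(\xi)=\liminf\mathbb E\Omega^+-\Omega_{\rm RS},
$$

taking the infimum over all sequences of dimensions with the given limiting ratios. By (F1), $D$ is continuous in the coefficients. By part 1 of Theorem 4.6, $D\ge0$ whenever $\xi_{bb}\le\xi_b$, even without interaction. Suppose that $D(\xi)=0$. We remove the linear terms and then derive a contradiction.

*Step 1: removing the field directions.* The linear part of $V$ is independent of the rest. After a rotation, it equals $-\sqrt{\kappa_xc_{10}}\,x_1+\sqrt{\kappa_yc_{01}}\,y_1+o(1)$. Let $(a_k,b_k)$ be given by (6) with $r=1$.

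Restrict the maximizing player to $y_1=\sqrt{b_1}$. On the slice $x_1=s$, the remaining coordinates play a game whose covariance function is, up to a constant,

$$
\xi^{[s]}(a,b)=\hat\xi\big(s^2+(1-s^2)a,\ b_1+(1-b_1)b\big),\qquad \hat\xi=\xi-c_{10}a-c_{01}b .
$$

Its derivatives at $(1,1)$ are

$$
\xi^{[s]}_a=(1-s^2)(\xi_a-c_{10}),\qquad \xi^{[s]}_b=(1-b_1)^2\xi_b,\qquad \xi^{[s]}_{bb}=(1-b_1)^2\xi_{bb}.
$$

By (F1) and a net in $s$,

$$
D(\xi)\ge\min_{|s|\le1}\Big\{\sqrt{\kappa_x}\Big[\sqrt{\xi_a}-s\sqrt{c_{10}}-\sqrt{(1-s^2)(\xi_a-c_{10})}\Big]+D(\xi^{[s]})\Big\}.
$$

Both terms are continuous and nonnegative. By the Cauchy–Schwarz inequality, the first vanishes only at $s=\sqrt{a_1}$. Hence $D(\xi^{[\sqrt{a_1}]})=0$.

*Step 2: iteration.* Since $\mathrm{AT}(1)$ fails, the Jacobian of (6) at $(1,1)$ has a positive eigenvector $v$ with eigenvalue greater than one. For small $\varepsilon$, the map (6) sends $(1,1)-\varepsilon v$ below itself. So $(a_k,b_k)$ increases to a limit whose coordinates are both less than one.

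Repeating Step 1 $k$ times gives $D(\xi^{(k)})=0$, where direct substitution shows that

$$
\begin{aligned}
\xi^{(k)}(a,b)={}&\xi\big(a_k+(1-a_k)a,\ b_k+(1-b_k)b\big)-\xi(a_k,b_k)\\
&-a_k(1-a_k)\xi_a\,a-b_k(1-b_k)\xi_b\,b .
\end{aligned}
$$

Its linear coefficients are $(1-a_k)(a_{k+1}-a_k)\xi_a$ and $(1-b_k)(b_{k+1}-b_k)\xi_b$. So the limit $\xi^{(\infty)}$ has no linear terms, and $D(\xi^{(\infty)})=0$ by continuity.

The ratio $\xi_{bb}/\xi_b$ is unchanged. The matrix in $\mathrm{AT}(1)$ is multiplied on both sides by $\operatorname{diag}(1-a_\infty,1-b_\infty)$, so the condition still fails. Every homogeneous quadratic covariance function satisfies $\mathrm{AT}(1)$. Thus $\xi^{(\infty)}$ has a term of degree at least three.

Renaming $\xi^{(\infty)}$ as $\xi$, we have

$$
D(\xi)=0,\qquad \xi_{bb}<\xi_b,\qquad \xi_a+\xi_b>2\bar\xi,\quad\text{where }\bar\xi=\xi(1,1).\tag{13}
$$

*Step 3: exponential moments.* For a standard Gaussian vector $g$ of dimension $d\sim\kappa N$, Laplace's method gives

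$$
\lim N^{-1}\log\mathbb Ee^{\tau\sqrt N|g|}=\tau\sqrt\kappa+\tau^2/4+O(|\tau|^3).
$$

We have $\xi(a,1)+\xi_a\ge\xi_a\,a+\bar\xi$ on $[-1,1]$, with equality at $a=1$. Apply Slepian's inequality to the fields with these two covariance functions. For small $\tau>0$, it gives

$$
\limsup N^{-1}\log\mathbb Ee^{\tau N\max H_x}\le\tau\sqrt{\kappa_x\xi_a}+\tfrac{\tau^2}2\big(\bar\xi-\tfrac12\xi_a\big)+O(\tau^3).\tag{14}
$$

Next, evaluate the normal form of $H_y$, with $r=1$, at the unit vector $y^K+\sqrt{1-b_K}\,e_{K+1}$. The value is $N^{-1/2}\sqrt{\xi_b}\sum_{k\le K}\beta_k^2|h_k|$ plus an independent centered Gaussian. By (8), the variance of the latter is

$$
N^{-1}\Big[\bar\xi-\xi_b\sum_{k\le K}\beta_k^2(1-b_{k-1})\Big].
$$

Now $\sum_{k\le K}\beta_k^2(1-b_{k-1}-\beta_k^2/2)=b_K-b_K^2/2$, which tends to $1/2$. The cubic errors are uniform in $K$, since $\sum\beta_k^6\le1$. Therefore

$$
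\limsup N^{-1}\log\mathbb Ee^{-\tau N\max H_y}\le-\tau\sqrt{\kappa_y\xi_b}+\tfrac{\tau^2}2\big(\bar\xi-\tfrac12\xi_b\big)+O(\tau^3).\tag{15}
$$

Jensen's inequality and the first assertion of Lemma 2.1 give

$$
e^{-\tau N\mathbb E\Omega^++\tau^2N\bar\xi/2}\le\mathbb Ee^{-\tau N\max H_y}\;\mathbb Ee^{\tau N\max H_x}.
$$

With (14) and (15), this yields $D(\xi)\ge\frac\tau4(\xi_a+\xi_b-2\bar\xi)-O(\tau^2)$. For small $\tau$, this contradicts (13). ∎

## Appendix E. Proof of Theorem 4.4

**Part 1.** The inequalities $\Lambda_x,\Lambda_y\ge0$ force $\xi_{aa}<\xi_a$ and $\xi_{bb}<\xi_b$. Multiplying them gives

$$
\xi_{ab}^2\le\big(\sqrt{\xi_a}-\sqrt{\xi_{aa}}\big)^2\big(\sqrt{\xi_b}-\sqrt{\xi_{bb}}\big)^2\le(\xi_a-\xi_{aa})(\xi_b-\xi_{bb}).
$$

So $\mathrm{AT}(1)$ holds. Apply Proposition 4.3 with $r=1$ and $\chi=\xi_{bb}^{-1/2}$, taking $\chi$ large if $\xi_{bb}=0$. Use the tangent inequality at $1$, and do the same for the mirror statement. W.h.p., there are unit vectors $x^*,y^*$ such that, for all unit $x,y$,

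$$
V(x^*,y)\le\Omega_{\rm RS}-\tfrac{\Lambda_y}2|y-y^*|^2+\varepsilon,\qquad
V(x,y^*)\ge\Omega_{\rm RS}+\tfrac{\Lambda_x}2|x-x^*|^2-\varepsilon.\tag{16}
$$

Hence $\Omega_{\rm RS}-\varepsilon\le\Omega^-\le\Omega^+\le\Omega_{\rm RS}+\varepsilon$.

**Part 2.** Let $\Lambda=\min\{\Lambda_x,\Lambda_y\}>0$. For $u\perp x^*$ and $v\perp y^*$ of norm at most $1/2$, put

$$
W(u,v)=V\big(\sqrt{1-|u|^2}\,x^*+u,\ \sqrt{1-|v|^2}\,y^*+v\big).
$$

By (F1), the first three derivatives of $W$ are bounded by a constant w.h.p. By (16),

$$
W(0,v)+W(0,-v)-2W(0,0)\le-\Lambda|v|^2+4\varepsilon .
$$

Taking $|v|=\varepsilon^{1/3}$ gives $\nabla_v^2W(0,0)\preceq(-\Lambda+C\varepsilon^{1/3})I$. Similarly, $\nabla_u^2W(0,0)\succeq(\Lambda-C\varepsilon^{1/3})I$.

Thus there is $r_0\in(0,1/2)$, independent of $N$ and of small $\varepsilon$, such that $W$ is strictly convex in $u$ and strictly concave in $v$ on $|u|,|v|\le r_0$. By the minimax theorem, it has a saddle point $(\bar u,\bar v)$ there. Let $(\bar x,\bar y)$ be the corresponding pair of unit vectors.

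From $W(\bar u,0)\le W(\bar u,\bar v)\le W(0,\bar v)$ and (16), we get

$$
|\bar u|^2+|\bar v|^2\le4\varepsilon/\Lambda,\qquad |V(\bar x,\bar y)-\Omega_{\rm RS}|\le\varepsilon .
$$

If $|y-y^*|\ge r_0$ and $\varepsilon$ is small, then (16) and the Lipschitz bound give

$$
V(\bar x,y)\le\Omega_{\rm RS}-\Lambda r_0^2/2+C\sqrt\varepsilon<V(\bar x,\bar y).
$$

Every other $y$ lies in the region of strict concavity. So $\bar y$ is the unique global best reply to $\bar x$. In the same way, $\bar x$ is the unique global best reply to $\bar y$.

If $(x',y')$ is any saddle point, then $(\bar x,y')$ and $(x',\bar y)$ are also saddle points. Hence $(x',y')=(\bar x,\bar y)$.

**Part 3.** Suppose first that $\xi_{bb}>\xi_b$. By (F3), $H_y$ has w.h.p. two near-maximizers whose overlap is close to some $q_0\in[0,1)$. Taking $\nu$ uniform on them in (3) gives

$$
\mathbb E\Omega^+\ge\Omega_N^0+c_1(1-q_0^2)/2-o(1).
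$$

Then (4) gives a positive gap. The case $\xi_{aa}>\xi_a$ is the mirror statement.

In the remaining case, $\xi_{aa}\le\xi_a$ and $\xi_{bb}\le\xi_b$. Theorem 4.5 and its mirror statement give

$$
\limsup\mathbb E\Omega^-\le\Omega_{\rm RS}\le\liminf\mathbb E\Omega^+ .
$$

The right inequality is strict if $\Lambda_y<0$, and the left one is strict if $\Lambda_x<0$. ∎
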